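# A COMPUTATIONAL CAPACITY GAP IN FEATURE KERNEL DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature Kernel Distillation (FKD) trains a student to match the inner products of a teacher's last-layer features. On data with two views per class, its guarantee improves as the teacher ensemble grows. We prove that, with many views, ensembling can instead make distillation intractable for every student architecture and every efficient algorithm. Our inputs are uniform on $\{0,1\}^d$, and our teachers are independent ReLU networks with one hidden layer. Any one of them can be distilled by gradient descent on the FKD loss from $O(d)$ examples, and an ensemble of $E$ of them has error smaller by a factor of order $\sqrt E$. Yet under the Learning With Errors assumption, a polynomial-time learner given the labels, the ensemble's logits and its noise-free feature kernel on $N$ examples has accuracy at most $\frac12+\mathrm{poly}(d)N^2/\sqrt E$, up to a negligible term. The activations of one hidden unit would suffice for any $E$, so the difficulty comes from forgetting the neuron basis. With two hidden layers, no polynomial amount of data helps. For descent on the FKD objective with inexact gradients, we prove a lower bound without any complexity assumption.

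## 1 INTRODUCTION & BACKGROUND

Knowledge Distillation (KD) was introduced to compress an ensemble into a single neural network (NN) (Buciluǎ et al., 2006; Hinton et al., 2015). Many methods now transfer pairwise similarities between representations as well as outputs (Passalis & Tefas, 2018; Tung & Mori, 2019; Park et al., 2019).

He & Ozay (2022) gave these methods a common basis. A NN with last-layer features $h$ has *feature kernel* $k(x,x')=\langle h(x),h(x')\rangle$. This kernel determines the predictions of an optimally fitted, $\ell_2$-regularised last layer, so they argue that it holds all of the teacher's knowledge. For an ensemble with kernels $k_1,\dots,k_E$, FKD adds to the student's loss a multiple of

$$\mathbb D(k_{\mathcal S},k_{\mathcal T})=\mathbb E_{x,x'}\big[(k_{\mathcal S}(x,x')-k_{\mathcal T}(x,x'))^2\big],\qquad k_{\mathcal T}=\frac1E\sum_{e=1}^E k_e. \tag{1}$$

Their analysis uses the multi-view data of Allen-Zhu & Li (2020). Each class has two identifying attributes, and a NN's initialisation decides which it learns. The student collects the attributes of all the teachers, and the leading term of its error bound is proportional to $2^{-E-1}$.

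Experiments are less favourable. He & Ozay find that the student falls further behind the ensemble as $E$ grows, and leave this unexplained. Others report that stronger teachers can give worse students, an effect known as the *capacity gap* (Cho & Hariharan, 2019; Mirzadeh et al., 2020), and that students can fail to match ensembles which they have the capacity to match (Stanton et al., 2021).

This raises a basic question. If every member of an ensemble can be distilled efficiently from its kernel, can the ensemble be distilled from the averaged kernel, perhaps with a better loss or optimiser?

**Our contributions** We show that the answer is no, already for one hidden layer and uniform inputs.

- We construct teachers that are individually easy to distil and become more accurate when ensembled (Theorem 1).
- We prove that efficient distillation of the ensemble needs $E^{1/4}/\mathrm{poly}(d)$ examples, under a standard lattice assumption (Theorem 2). The number needed statistically does not grow with $E$.
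- The main tool is unconditional. The ensemble's full Gram matrix, including its random fluctuations, can be simulated without knowing any member (Proposition 1).
- Section 4 treats all rotation-invariant methods, gradient descent with unlimited data, and deeper teachers.

## 2 MOTIVATION FOR A COMPUTATIONAL VIEW OF FKD

A Gram matrix determines features up to a rotation. A linear last layer can absorb that rotation, which is why the kernel determines predictions. But a student must also compute features on new inputs, and the ReLU acts in one particular basis. Whether this basis can safely be forgotten is a question about computation. We therefore allow the learner to be any efficient algorithm.

**Definition 1** (Efficient distiller). *The* transcript *of a teacher with logit $f_{\mathcal T}$ and kernel $k_{\mathcal T}$ on $N$ i.i.d. examples consists of all $x_i$, $y_i$, $f_{\mathcal T}(x_i)$ and $k_{\mathcal T}(x_i,x_j)$. An* efficient distiller *is a randomised $\mathrm{poly}(d)$-time algorithm that reads the transcript, to any polynomial number of bits, and predicts the label of a fresh input.*

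This includes vanilla KD on the ensemble logit, FKD with any metric in place of Eq. (1), and any combination of the two. The student's architecture is unrestricted.

We write $\mathrm{negl}(d)$ for a quantity that is eventually smaller than every inverse polynomial. Our one assumption is the hardness of Learning With Errors (LWE) with polynomial modulus.

**Assumption 1** (LWE). *Fix any constant $\nu\ge1$, and let $q$ be the least power of two with $q\ge n^{\nu+1}$. Draw $\lambda$ uniformly from $\mathbb Z_q^n$. Consider polynomially many independent samples*

$$(r,\ \langle r,\lambda\rangle/q+\varepsilon \bmod 1),\qquad r\text{ uniform in }\mathbb Z_q^n,\quad \varepsilon\sim\mathcal N(0,n^{-2\nu}).$$

*Polynomial-size circuits distinguish these from uniform samples on $\mathbb Z_q^n\times\mathbb R/\mathbb Z$ with advantage at most $\mathrm{negl}(n)$.*

It is supported by quantum reductions from worst-case lattice problems with polynomial approximation factors (Regev, 2009; Peikert et al., 2017).

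## 3 THEORETICAL ANALYSIS FOR ENSEMBLE FKD

We describe the data and teachers, record what is easy, and then state our main result. All proofs are in the appendix.

**Many-view data.** Let $\Lambda(t)=\mathrm{dist}(t,\mathbb Z)-\frac14$ be the triangle wave. The task is specified by a secret $s$, uniform in $[0,1)^d$. Inputs are uniform on $\{0,1\}^d$, and have *phase* and label

$$\varphi(x)=\langle s,x\rangle \bmod 1,\qquad y(x)=\mathrm{sign}\,\Lambda(\varphi(x)),$$

with $\mathrm{sign}\,0=1$. We call every $w\in s+\mathbb Z^d$ a *view*. Since inputs are integer vectors, each view classifies perfectly: $y(x)=\mathrm{sign}\,\Lambda(\langle w,x\rangle)$.

**ReLU NN & corresponding feature kernel.** Let $\sigma$ be the ReLU and $B=\frac12\mathbb Z\cap[-d^2,d^2]$. Put $a_b=1$ for $b=-d^2$, and $a_b=2(-1)^{2b}$ for the other $b\in B$. Comparing slopes gives

$$\Lambda(t)=-\tfrac14+\sum_{b\in B}a_b\,\sigma(t-b)\qquad\text{for } |t|\le d^2. \tag{2}$$

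A *member* draws an initialisation $w^0\sim\mathcal N(0,dI_d)$ and adopts the view $w$ nearest to it. Its scales and output weights carry a small jitter. With $\tau=d^{-5}$ and independent standard Gaussians $g_b,g'_b$, its features and logit are

$$h_b(x)=|1+\tau g_b|^{1/2}\sigma(\langle w,x\rangle-b),\qquad f(x)=-\tfrac14+\sum_{b\in B}(a_b+\tau g'_b)\,\sigma(\langle w,x\rangle-b). \tag{3}$$

Once drawn, a member is a deterministic NN with one hidden layer of width $4d^2+1$. The teacher averages the logits and kernels of $E$ independent members. Its feature vector is $h_{\mathcal T}=E^{-1/2}(h^{(1)},\dots,h^{(E)})$.

Errors and accuracies are averaged over $s$, the teacher, the sample and the test input. Throughout, $d$ is large, and $c,C>0$ are absolute constants that may change from line to line.

**Theorem 1** (One teacher is easy, and ensembles are more accurate). *Let $E\le\mathrm{poly}(d)$ and $N\ge Cd$.*

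- *(a) The teacher has test error $\Theta(d^{-2}E^{-1/2})$.*
- *(b) Let $E=1$. Give the student features $\sigma(\langle u,x\rangle-b)$, $b\in B$, and the fixed last layer of Eq. (2). Gradient descent from $u=0$ on the empirical loss $d^{-8}\,\mathbb D(k_{\mathcal S},k_{\mathcal T})$, with step size $c/d$, reaches test error $O(d^{-2})$ in $O(d\log d)$ steps. This holds even if each gradient has an error of norm $d^{-5/2}$.*
- *(c) For every $E$, the values of one fixed coordinate of $h_{\mathcal T}$ on the sample give, by linear regression, a student with test error $\exp(-\Omega(d))$.*
- *(d) With unlimited computation, the labels alone give test error $O(d\log(N)/N)$.*

So the student has enough capacity, the sample has enough information, and the teacher improves with $E$. Nevertheless, distillation fails.

**Theorem 2** (Large ensembles cannot be distilled efficiently). *Under Assumption 1, for all polynomially bounded $E$ and $N$, every efficient distiller has test accuracy at most*

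$$\frac12+\frac{d^C N^2}{\sqrt E}+\mathrm{negl}(d).$$

*The constant $C$ does not depend on $E$, $N$ or the distiller.*

Fix any polynomial sample size $N\ge Cd$. As the ensemble grows from one member to $d^{2C+2}N^4$ members, the best efficiently attainable accuracy falls from $1-O(d^{-2})$ to $\frac12+O(1/d)$.

The proof rests on a simulator. Call $x_1,\dots,x_N$ *separated* if, whenever $i\in I\subseteq[N]$ and $|I|\le4$, some coordinate equals $1$ in $x_i$ and $0$ in every other $x_j$ with $j\in I$. We call that coordinate *private* to $i$ in $I$. A uniform sample is separated with probability at least $1-4N^4(15/16)^d$.

**Proposition 1** (The transcript reveals only approximate phases). *There is a randomised algorithm with the following property, for every $s$. It receives $E$, $\alpha\in(0,\frac12)$, separated inputs $x_1,\dots,x_N$, and numbers $\tilde\varphi_i$ within $\alpha$ of $\varphi(x_i)$ modulo $1$. It outputs logits and a Gram matrix whose joint law is within total variation (TV) distance*

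$$d^CN^2/\sqrt E+(dNE)^C\big(\sqrt\alpha+\exp(-cd)\big)$$

*of the teacher's. Its running time is polynomial in $d$, $N$, $E$, $1/\alpha$ and the number of output bits.*

When $s\in\{0,\frac12\}^d$, the task is a parity and the labels determine the phases. A large ensemble's transcript can then be generated from the labels alone.

*Proof outline for Theorem 2.* On any four separated inputs, the law of a member's pre-activations depends on $s$ only through the four phases, up to an exponentially small error. Four inputs suffice to compute any entry of the mean or covariance of the member's Gram matrix. We show that this covariance is well conditioned. A central limit theorem in TV then shows that the ensemble reveals little beyond these two moments. Finally, predicting a new label from approximate phases would break LWE.

> **Intuition: why more views can hurt**
>
> With two views, averaging kernels leaves both visible. Here each member has a view of its own. One kernel entry tests a view along two directions, and along so few directions the grid $s+\mathbb Z^d$ reveals only the corresponding phases. The secret is encoded in relations among many inputs at once. Summing over members preserves means and covariances, but erases these high-order relations. The ensemble's answers improve while the way to compute them is hidden.

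## 4 CONSEQUENCES FOR FKD IN PRACTICE

**Rotation-invariant methods.** Some methods use feature vectors, but treat all orthonormal bases alike. An example is $\ell_2$ feature regression in the style of FitNets (Romero et al., 2014), through a linear projector that has Gaussian initialisation and is trained by SGD. These methods also fail.

**Corollary 1.** *Theorem 2 still holds if the distiller also receives $Qh_{\mathcal T}(x_1),\dots,Qh_{\mathcal T}(x_N)$, where $Q$ is an unknown, uniformly random orthogonal matrix.*

By Theorem 1(c), the same data with $Q=I$ solves the task from $O(d)$ examples.

**The distillation objective.** The kernel itself cannot be fitted, although a NN whose size is independent of $E$ fits it.

**Corollary 2.** *Under Assumption 1, let $d^CN^4\le E\le\mathrm{poly}(d)$. Every efficiently computable $\hat k$ produced from the transcript in polynomial time has expected population loss $\mathbb D(\hat k,k_{\mathcal T})\ge cd^{-4}$. Some NN with one hidden layer of width $O(d^{20})$ has expected loss $O(d^{-6})$.*

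**Gradient descent & correlation kernels.** The practical algorithm of He & Ozay matches the averaged correlation kernel

$$\rho_{\mathcal T}(x,x')=\frac1E\sum_e \frac{k_e(x,x')}{\sqrt{k_e(x,x)\,k_e(x',x')}},$$

where we read $0/0$ as $0$. This is not a function of $k_{\mathcal T}$, so we treat it separately.

For any student, the population gradient of their objective is affine in $y$ and in the teacher's kernel. It can therefore be computed from *gradient queries*. Such a query names a function $q(x,x')\in[-1,1]$ and a target $T\in\{y(x),\ d^{-6}k_{\mathcal T},\ \rho_{\mathcal T}\}$. It receives $\mathbb E_{x,x'}[qT]$ up to a tolerance $\gamma$.

**Theorem 3** (Inexact gradient descent fails unconditionally). *Let $E\le\exp(cd)$ and $\gamma\ge3\sqrt{d/E}$. Queries can be answered within tolerance so that every algorithm that learns only through at most $\exp(cd)$ gradient queries has test accuracy at most $\frac12+\exp(-cd)$.*

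**Deeper teachers.** One more layer removes the dependence on $N$ altogether.

**Theorem 4** (With two hidden layers, more data does not help). *For the same data, there is a distribution over ReLU members with two hidden layers, width $O(d^2)$ and test error $\exp(-\Omega(d))$, with the following properties.*

- *For $E=1$, an efficient distiller reaches test error $\exp(-\Omega(d))$ from $O(d)$ examples.*
- *Under Assumption 1, for all polynomially bounded $E$ and $N$, every efficient distiller has test accuracy at most $\frac12+d^C/\sqrt E+\mathrm{negl}(d)$.*

Unlike those of Eq. (3), these members have some weights of magnitude $2^d$.

## 5 RELATED WORK

**NN knowledge distillation.** The closest work is that of He & Ozay (2022) and Allen-Zhu & Li (2020), from whom we take the idea that initialisation selects a view. Their guarantees concern two views per class and are consistent with ours. Other accounts of the limits of distillation concern the quality of teacher probabilities (Menon et al., 2021), the complexity of supervision for a given student kernel (Harutyunyan et al., 2023), or student width (Sarkar & Deka, 2026). Han (2026) studies basis-invariant objectives, and Nguyen Quang et al. (2026) observe that targets with equal Gram matrices can train different students. Boix-Adserà (2024) studies distillation with access to the weights, and proposes trade-offs between computation and data as future work. Theorem 2 gives such a trade-off for kernel access.

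**Hardness of learning NNs.** Cryptographic lower bounds for learning from outputs include Klivans & Sherstov (2009), Daniely & Vardi (2021), Song et al. (2021) and Li et al. (2024). Our labels are a form of Learning With Rounding (Banerjee et al., 2012), which Chen et al. (2022) encode in one hidden layer on the hypercube. We claim no novelty for hardness from labels alone. These reductions do not supply the hidden layer's kernel, and Theorem 1(b) shows that supplying it can make such a task easy. To our knowledge, Theorem 2 is the first lower bound against all efficient distillers in which ensembling causes the hardness.

**Techniques.** Lemma 2 uses the Poisson summation principle behind lattice smoothing and Gaussian coset sampling (Micciancio & Regev, 2007; Gentry et al., 2008). Lemma 4 uses Lindeberg's replacement method. Related Gaussian limits for Wishart matrices appear in Bubeck & Ganguly (2018). Li et al. (2024) also hide a small phase error in larger Gaussian noise. Here that noise must come from the teacher's own weights. Theorem 3 follows the variance argument for gradient methods of Shamir (2018).

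## 6 CONCLUSION

A feature kernel can determine a teacher's predictions without allowing an efficient learner to reproduce them. We have shown that ensembling alone can cause this, starting from shallow teachers that FKD handles easily. In our setting, a better student, loss or optimiser cannot repair the failure. Keeping the members' kernels separate can, and so can keeping the neuron basis.

**Limitations & future work.** Our members are defined by the nearest-view rule, and we do not show that SGD produces them. The polynomials are large, so we do not claim that this mechanism explains the gap seen on CIFAR-100. The learner can neither choose its inputs nor read the weights. For one hidden layer, Theorem 2 says nothing once $N$ exceeds $E^{1/4}$, and the best exponent is open.

## REFERENCES

- Allen-Zhu & Li (2020). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.
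- Banerjee, Peikert & Rosen (2012). Pseudorandom functions and lattices. EUROCRYPT.
- Boix-Adserà (2024). Towards a theory of model distillation. arXiv:2403.09053.
- Bubeck & Ganguly (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. IMRN.
- Buciluǎ, Caruana & Niculescu-Mizil (2006). Model compression. KDD.
- Chen, Gollakota, Klivans & Meka (2022). Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS.
- Cho & Hariharan (2019). On the efficacy of knowledge distillation. ICCV.
- Daniely & Vardi (2021). From local pseudorandom generators to hardness of learning. COLT.
- Gentry, Peikert & Vaikuntanathan (2008). Trapdoors for hard lattices and new cryptographic constructions. STOC.
- Han (2026). Teacher supervision over representation equivalence classes. arXiv:2607.03572.
- Harutyunyan et al. (2023). Supervision complexity and its role in knowledge distillation. ICLR.
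- He & Ozay (2022). Feature kernel distillation. ICLR.
- Hinton, Vinyals & Dean (2015). Distilling the knowledge in a neural network. arXiv:1503.02531.
- Klivans & Sherstov (2009). Cryptographic hardness for learning intersections of halfspaces. JCSS.
- Li, Zadik & Zampetakis (2024). On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.
- Menon et al. (2021). A statistical perspective on distillation. ICML.
- Micciancio & Regev (2007). Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput.
- Mirzadeh et al. (2020). Improved knowledge distillation via teacher assistant. AAAI.
- Nguyen Quang et al. (2026). Equivalent geometry does not imply equivalent distillation targets. arXiv:2612.32418.
- Park, Kim, Lu & Cho (2019). Relational knowledge distillation. CVPR.
- Passalis & Tefas (2018). Learning deep representations with probabilistic knowledge transfer. ECCV.
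- Peikert, Regev & Stephens-Davidowitz (2017). Pseudorandomness of Ring-LWE for any ring and modulus. STOC.
- Regev (2009). On lattices, learning with errors, random linear codes, and cryptography. JACM.
- Romero et al. (2014). FitNets: hints for thin deep nets. arXiv:1412.6550.
- Sarkar & Deka (2026). Geometric limits of knowledge distillation. arXiv:2604.04037.
- Shamir (2018). Distribution-specific hardness of learning neural networks. JMLR.
- Song, Zadik & Bruna (2021). On the cryptographic hardness of learning single periodic neurons. NeurIPS.
- Stanton et al. (2021). Does knowledge distillation really work? NeurIPS.
- Tung & Mori (2019). Similarity-preserving knowledge distillation. ICCV.
- Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

# APPENDIX

## A PROOF OF THEOREM 1

Let $\mathcal G$ be the event that every member has $\|w^0\|\le3d/2$ and $\max_b|g_b|\le\sqrt d$. It is independent of $s$ and the inputs, and fails with probability at most $E\exp(-cd)$. On $\mathcal G$ we have $\|w\|\le2d$ and $|\langle w,x\rangle|\le2d^{3/2}$, so Eq. (2) applies.

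Let $\kappa(t,t')=\sum_b\sigma(t-b)\sigma(t'-b)$. Comparing sums with integrals gives, uniformly for $|t|,|t'|\le4d^{3/2}$,

$$\kappa=(\tfrac23+o(1))d^6,\qquad \partial_t\kappa=(1+o(1))d^4,\qquad\partial_{t'}\kappa=(1+o(1))d^4. \tag{4}$$

This holds for any choice of $\sigma'(0)\in[0,1]$. In particular, $0\le k_e\le d^6$ on $\mathcal G$.

For $x\ne0$ the phase is uniform, so $|\Lambda(\varphi(x))|$ is uniform on $[0,\frac14]$.

We use one standard fact. For $N\ge Cd$ independent isotropic sub-Gaussian vectors in $\mathbb R^{d+1}$, the empirical second moment is $\succeq I/2$ with probability $1-\exp(-cd)$ (Vershynin, 2012, Theorem 5.39). Applied to $(2x_i-\mathbf 1,1)$, it shows that the $x_i$ have empirical covariance $\succeq I/8$. We assume this, and $\mathcal G$, in (b) and (c).

**(a)** On $\mathcal G$, condition on everything except the $g'_b$. By Eqs. (2) and (4), $f_{\mathcal T}(x)-\Lambda(\varphi(x))$ is a centred Gaussian with variance $\Theta(\tau^2d^6/E)=\Theta(d^{-4}/E)$, uniformly in the conditioning. Integrating its tail over the uniform law of $|\Lambda|$ gives the claim.

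**(b)** Write $L$ for the loss and $\zeta=d^{-5/2}$. Suppose $\|u-w\|\le2d$, as holds initially. Put $\delta_i=\langle u-w,x_i\rangle$ and $\Delta^2=\frac1N\sum_i\delta_i^2\ge\|u-w\|^2/8$. The jitter changes each kernel entry by at most $\tau\sqrt d\,d^6=\zeta d^4$. Hence Eq. (4) gives

$$d^{-4}(k_{\mathcal S}-k_{\mathcal T})(x_i,x_j)=\delta_i+\delta_j+o(1)(|\delta_i|+|\delta_j|)+O(\zeta),$$

$$d^{-4}\nabla_uk_{\mathcal S}(x_i,x_j)=(1+o(1))x_i+(1+o(1))x_j.$$

The average of $(\delta_i+\delta_j)^2$ over $(i,j)\in[N]^2$ is at least $2\Delta^2$. So any $G$ with $\|G-\nabla L\|\le\zeta$ satisfies

$$\langle G,u-w\rangle\ge3\Delta^2-C\zeta^2,\qquad\|G\|^2\le Cd(\Delta^2+\zeta^2).$$

With step size $\eta=c/d$, it follows that

$$\|u-\eta G-w\|^2\le(1-\eta/2)\|u-w\|^2+C\eta\zeta^2.$$

The iterates stay in the ball, and reach $\|u-w\|=O(\zeta)$ in $O(d\log d)$ steps. The student outputs $\Lambda(\langle u,x\rangle)$, so it errs only if $|\Lambda(\varphi(x))|\le C\sqrt d\,\zeta$. This has probability $O(d^{-2})$.

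**(c)** The first member's unit with $b=-d^2$ is a positive multiple of $\langle w,x\rangle+d^2$. Regression recovers this affine function, and its intercept gives the multiple. This determines $w$.

**(d)** As $s$ ranges over $[0,1)^d$, the label of $x_i$ changes across at most $2d$ hyperplanes. So $N$ inputs have at most $(CN)^d$ labellings. The usual growth-function bound for a consistent hypothesis gives the claim. ∎

## B PROOF OF THEOREM 2

**Outline.** We replace the initialisation by a band-limited one in App. B.1, and compute its local laws in App. B.2. We prove non-degeneracy in App. B.3 and a central limit theorem in App. B.4. These give Proposition 1 in App. B.5 and Theorem 2 in App. B.6.

Write $\omega(t)=\exp(2\pi\mathrm it)$ and $\hat p(u)=\int p(t)\omega(ut)\,dt$.

### B.1 A BAND-LIMITED INITIALISATION

**Lemma 1.** *There is an even Schwartz probability density $p$, within TV distance $\exp(-cd)$ of $\mathcal N(0,d)$, such that $\hat p\ge0$, $\hat p$ vanishes outside $[-\frac1{32},\frac1{32}]$, and $\int t^{2j}p(t)\,dt\le C_jd^j$ for each $j$.*

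*Proof.* Let $F$ be the square root of the Gaussian density, so $\hat F(u)=(8\pi d)^{1/4}\exp(-4\pi^2du^2)$. Fix a smooth even cutoff $0\le\vartheta\le1$, equal to $1$ near $0$ and supported in $[-\frac1{64},\frac1{64}]$. Define $F_1$ by $\hat F_1=\vartheta\hat F/\|\vartheta\hat F\|_2$, and let $p=F_1^2$.

Then $\hat p=\hat F_1*\hat F_1$ has the stated sign and support. By Plancherel's identity, $\|F_1^2-F^2\|_1\le2\|F_1-F\|_2\le\exp(-cd)$. Likewise, $\int t^{2j}p=(2\pi)^{-2j}\|\hat F_1^{(j)}\|_2^2\le C_jd^j$ by the Leibniz rule. ∎

An *ideal member* draws the coordinates of $w^0$ independently from $p$. In Apps. B.2 and B.3 the member is ideal, $s$ is fixed and the inputs are separated. Write $z_i=\langle w,x_i\rangle$ and $\varphi_i=\varphi(x_i)$. Moments of $z_i$ of bounded order are at most $d^C$.

### B.2 THE LAW OF A MEMBER ON FOUR INPUTS

Let $U$ be uniform on $[-\frac12,\frac12]^d$ and independent of $w^0$. For $|I|\le4$, define

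$$\psi(u)=\hat p(u)\frac{\sin\pi u}{\pi u},\qquad\psi_I(v)=\prod_{l=1}^d\psi\Big(\sum_{i\in I}v_ix_{il}\Big).$$

Then $\psi_I$ is the characteristic function of $(\langle w^0+U,x_i\rangle)_{i\in I}$. It is nonnegative and does not depend on $s$. Because of the private coordinates, it vanishes unless $\|v\|_\infty\le\frac1{32}$.

**Lemma 2** (Locality). *Let $|I|\le4$.*

*(i) The characteristic function of $z_I$ is*

$$\chi_I(u):=\mathbb E\,\omega(\langle u,z_I\rangle)=\sum_{n\in\mathbb Z^I}\omega(\langle n,\varphi_I\rangle)\,\psi_I(u-n). \tag{5}$$

*So the law of $z_I$ depends on $s$ only through $\varphi_I$.*

*(ii) Let $j\in I$ and $\mathrm{dist}(t,\mathbb Z)>\frac1{32}$. For every polynomially bounded function $F$ of $z_{I\setminus\{j\}}$,*

$$\mathbb E[F\,\omega(tz_j)]=\mathbb E[F\,z_j\,\omega(tz_j)]=0.$$

*Proof.* Let $P=p*\mathbf 1_{[-1/2,1/2]}$, so that $\hat P=\psi$. The coordinates $w_l$ are independent, and $w_l$ takes the value $t\in s_l+\mathbb Z$ with probability $P(t)$. The smooth periodic function $s_l\mapsto\sum_{t\in s_l+\mathbb Z}P(t)\omega(ut)$ has $n$th Fourier coefficient $\psi(u-n)$. Hence

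$$\mathbb E\,\omega(uw_l)=\sum_{n\in\mathbb Z}\omega(ns_l)\psi(u-n). \tag{6}$$

Now $\chi_I(u)$ is the product over $l$ of Eq. (6) evaluated at $\sum_iu_ix_{il}$. If some $u_i$ is farther than $\frac1{32}$ from $\mathbb Z$, its private coordinate contributes a zero factor, and both sides of Eq. (5) vanish.

Otherwise, write $u=n+v$ with $n\in\mathbb Z^I$ and $\|v\|_\infty\le\frac1{32}$. Since $|\sum_iv_ix_{il}|\le\frac18$, only the integer $\sum_in_ix_{il}$ can contribute to the $l$th factor. Multiplying the factors gives $\omega(\sum_in_i\langle s,x_i\rangle)\psi_I(v)$, which proves (i).

For (ii), let $l$ be private to $j$ in $I$. Eq. (6) vanishes near $t$, so $\mathbb E\,\omega(tw_l)=\mathbb E\,w_l\omega(tw_l)=0$. Neither $F$ nor $z_j-w_l$ depends on $w_l$. Integrating over $w_l$ first gives the claim. ∎

### B.3 THE KERNEL FLUCTUATES IN EVERY DIRECTION

A distiller reads the kernel to high precision, so a direction with very little variance could leak the secret. We rule this out using the unit with $b=0$. Write $\sigma_i=\sigma(z_i)$.

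**Lemma 3** (Non-degeneracy). *For real coefficients, let*

$$P_1=\sum_i\ell_i\sigma_i,\qquad P_2=\sum_{i<j}M_{ij}\sigma_i\sigma_j+\sqrt N\sum_iM_i\sigma_i^2.$$

*Then $\mathbb EP_1^2\ge d^{-C}\sum_i\ell_i^2$ and $\mathbb EP_2^2\ge d^{-C}\big(\sum_{i<j}M_{ij}^2+\sum_iM_i^2\big)$.*

*Proof.* Put $\xi=\frac1{16}$ and $\omega_i=\omega(\xi z_i)$. We first show that, for $i\ne j$,

$$|\mathbb E\,\sigma_i\omega_i|,\quad|\mathbb E\,\sigma_i^2\omega_i|,\quad|\mathbb E\,\sigma_i\sigma_j\omega_i\omega_j|\ \ge\ cd^{-2}. \tag{7}$$

We use the identity

$$\sigma(z)=\frac z2+\frac1{4\pi^2}\int_{\mathbb R}\frac{1-\cos2\pi tz}{t^2}\,dt.$$

Let $1\le|I|\le2$, and let each $u_i$ be near $\xi$. Substitute the identity into $\mathbb E\prod_{i\in I}\sigma_i\,\omega(u_iz_i)$. Fubini's theorem applies because the $z_i$ have finite moments. By Lemma 2(ii), the terms containing $z/2$ or the constant $1$ have zero expectation. Expanding the cosines leaves

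$$\mathbb E\prod_{i\in I}\sigma_i\,\omega(u_iz_i)=\Big(\frac{-1}{4\pi^2}\Big)^{|I|}\int\chi_I(t)\prod_{i\in I}(t_i-u_i)^{-2}\,dt.$$

There is no singularity, since $\chi_I$ vanishes when some $t_i$ is near $\xi$. For $|I|=1$, differentiate in $u_i$ and use $z\sigma(z)=\sigma(z)^2$. This gives the same formula for $\mathbb E\,\sigma_i^2\omega_i$, with exponent $-3$ and another nonzero constant.

By Eq. (5), each expectation in Eq. (7) is therefore a nonzero constant times

$$\int\psi_I(v)\prod_{i\in I}S_i(v_i)\,dv,\qquad S_i(v)=\sum_{n\in\mathbb Z}\frac{\omega(n\varphi_i)}{(\xi-v-n)^r},\quad r\in\{2,3\}.$$

For $|v|\le\frac1{32}$, the term $n=0$ is real and exceeds $100$, while the other terms have total modulus below $5$. So the product of the $S_i$ has real part at least $1$ on the support of $\psi_I$.

Also, $\psi_I$ is a nonnegative characteristic function of variables with second moments $O(d^2)$. It is thus at least $\frac12$ when $\|v\|_\infty\le c/d$, and $\int\psi_I\ge cd^{-2}$. This proves Eq. (7).

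By Lemma 2(ii), the functions $\omega_i$ and $\omega_i\omega_j$, $i<j$, are orthonormal. The same lemma gives, with $M_{ji}=M_{ij}$,

$$\mathbb E\,P_1\omega_i=\ell_i\,\mathbb E\,\sigma_i\omega_i,\qquad\mathbb E\,P_2\omega_i\omega_j=M_{ij}\,\mathbb E\,\sigma_i\sigma_j\omega_i\omega_j,$$

$$\mathbb E\,P_2\omega_i=\sqrt N M_i\,\mathbb E\,\sigma_i^2\omega_i+\sum_{j\ne i}M_{ij}\,\mathbb E\,\sigma_i\sigma_j\omega_i.$$

Indeed, each omitted term involves at most four inputs, one of which appears only through its factor $\omega$.

Bessel's inequality and Eq. (7) now give the bound for $P_1$, and also $\sum_{i<j}M_{ij}^2\le Cd^4\,\mathbb EP_2^2$. By Cauchy–Schwarz, the last displayed sum has modulus at most $d^C\sqrt N(\sum_{j\ne i}M_{ij}^2)^{1/2}$. Hence

$$M_i^2\le d^C\Big(|\mathbb E\,P_2\omega_i|^2+\sum_{j\ne i}M_{ij}^2\Big).$$

Sum over $i$ and apply Bessel's inequality once more. ∎

### B.4 A CENTRAL LIMIT THEOREM IN TOTAL VARIATION

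**Lemma 4.** *Let $V$ be a random matrix with $\Sigma=\mathbb E\,VV^\top\succ0$ and $\beta=\mathbb E\|\Sigma^{-1/2}V\|_F^4<\infty$. Let $X=V(a+\tau g)$, where $a$ is fixed, $0<\tau\le1$, and $g$ is an independent standard Gaussian vector. Write $\mu,\Gamma$ for the mean and covariance of $X$, and $A=1+\|a\|$. Then $\Gamma\succeq\tau^2\Sigma$, and independent copies of $X$ satisfy*

$$\mathrm{TV}\Big(\sum_{e=1}^EX_e,\ \mathcal N(E\mu,E\Gamma)\Big)\le C(A/\tau)^3\sqrt{\beta/E}.$$

*Proof.* By a linear change of variables, take $\Sigma=I$. As $\beta\ge1$, we may assume $E\ge2$. From $\Gamma=\mathrm{Cov}(Va)+\tau^2I$ we get $\tau^2I\preceq\Gamma\preceq A^2I$.

Let $\bar X=X-\mu$ and $Y\sim\mathcal N(\mu,\Gamma)$. Then $\mathbb E\|\bar X\|^4\le CA^4\beta$, and $\mathbb E\|Y-\mu\|^4\le3(\mathrm{tr}\,\Gamma)^2\le CA^4\beta$. Every scalar random variable $W$ satisfies $\|\mathbb E\,\bar XW\|^2\le\|\Gamma\|\,\mathbb EW^2$. Taking $W=\bar X_j\bar X_l$ and summing over $j,l$ gives

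$$\|\mathbb E\,\bar X^{\otimes3}\|_F\le CA^3\sqrt\beta.$$

Set $\varrho^2=\tau^2E/6$. For measurable $0\le G\le1$ and standard Gaussian $Z$, let $F(t)=\mathbb E\,G(t+\varrho Z)$. Then $\nabla^jF(t)=\varrho^{-j}\,\mathbb E[G(t+\varrho Z)\mathrm{He}_j(Z)]$, where $\mathrm{He}_j$ is the Hermite tensor. Orthogonality of Hermite polynomials gives $\|\nabla^jF\|_F\le\sqrt{j!}\,\varrho^{-j}$.

The first two moments of $X$ and $Y$ agree. So Taylor expansion gives, for every $t$,

$$|\mathbb EF(t+X)-\mathbb EF(t+Y)|\le C\big(A^3\sqrt\beta\,\varrho^{-3}+A^4\beta\,\varrho^{-4}\big). \tag{8}$$

Thus replacing one summand by a copy of $Y$ costs at most the right side of Eq. (8) in TV, provided the other summands contain an independent $\mathcal N(0,\varrho^2I)$ component.

Split $[E]$ into sets $J,J'$, each of size at least $E/3$. By Chebyshev's inequality in the Frobenius norm, $\sum_{e\in J}V_eV_e^\top\succeq\frac{|J|}2I$ except with probability $12\beta/E$. Conditionally on such $(V_e)_{e\in J}$, the sum over $J$ is Gaussian with covariance $\succeq\varrho^2I$. We can therefore replace the summands in $J'$, one at a time.

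Now remove the conditioning. The new sum over $J'$ is Gaussian with covariance $\succeq\varrho^2I$, so we can replace the summands in $J$.

With $\epsilon=(A/\tau)^3\sqrt{\beta/E}$, the total cost is at most $C(\epsilon+\epsilon^2)$. Since TV is at most $1$, the lemma follows. ∎

### B.5 PROOF OF PROPOSITION 1

**Gaussian approximation.** Make the members ideal, and replace $|1+\tau g_b|$ by $1+\tau g_b$ in their kernels. This costs $E\exp(-cd)$ in TV. For one member, form the vector

$$X=\Big(\big(k(x_i,x_j)\big)_{i<j},\ \big(\sqrt N\,k(x_i,x_i)\big)_i,\ \big(f(x_i)+\tfrac14\big)_i\Big).$$

It suffices to simulate $\sum_eX_e$.

This vector has the form required by Lemma 4. Write $\sigma_{ib}=\sigma(z_i-b)$. For each $b\in B$, the matrix $V$ has two columns,

$$\big((\sigma_{ib}\sigma_{jb})_{i<j},\ (\sqrt N\sigma_{ib}^2)_i,\ 0\big)\qquad\text{and}\qquad\big(0,\ 0,\ (\sigma_{ib})_i\big),$$

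with coefficients $1+\tau g_b$ and $a_b+\tau g'_b$ respectively. So $A=O(d)$.

By Lemma 3, the two columns with $b=0$ already give $\Sigma\succeq d^{-C}I$. Minkowski's inequality gives $\mathbb E\|V\|_F^4\le d^CN^4$, so $\beta\le d^CN^4$. Lemma 4 yields

$$\Gamma\succeq d^{-C}I,\qquad\mathrm{TV}\Big(\sum_eX_e,\ \mathcal N(E\mu,E\Gamma)\Big)\le d^CN^2/\sqrt E. \tag{9}$$

**Computing the moments without $s$.** Each entry of $\mathbb EX$ or $\mathbb EXX^\top$ involves a set $I$ of at most four inputs. After averaging over the jitter, it is the expectation of a linear combination of products of at most four factors $\sigma_{ib}$, $i\in I$. The coefficients have total magnitude at most $d^CN$.

Define a substitute secret by placing $\varphi_i$ on one private coordinate of each $i\in I$, and $0$ elsewhere. It has the same phases as $s$ on $I$. By Lemma 2(i), it gives exactly the same entry.

The simulator uses $\tilde\varphi_i$ in place of $\varphi_i$. Couple the two versions by using the same $w^0$. Each $z_i$ moves by at most $\alpha$, unless $w^0_l\bmod1$ lies in an arc of length at most $\alpha$, where $l$ is the chosen private coordinate. In that case it moves by at most $1$.

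Since $\hat p$ vanishes at nonzero integers, $w^0_l\bmod1$ is uniform. So $z_i$ moves by at most $\sqrt{2\alpha}$ in $L^2$. By Cauchy–Schwarz, the entry moves by at most $(dN)^C\sqrt\alpha$. Drawing $w^0$ from the Gaussian instead of $p$ moves it by a further $(dN)^C\exp(-cd)$, by coupling and Cauchy–Schwarz.

The simulator estimates each entry by averaging over $(dN/\alpha)^C$ members drawn with the corresponding substitute secret. By Chebyshev's inequality and a union bound, all sampling errors are at most $\alpha$ with probability at least $1-\alpha$. This gives $\tilde\mu$ and a symmetric $\tilde\Gamma$ with entrywise errors at most $(dN)^C(\sqrt\alpha+\exp(-cd))$.

**Sampling.** The simulator draws from $\mathcal N(E\tilde\mu,E\tilde\Gamma)$, or returns zero if $\tilde\Gamma$ is not positive definite. By Pinsker's inequality and the formula for Gaussian relative entropy, the TV distance to $\mathcal N(E\mu,E\Gamma)$ is at most

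$$C\big(\sqrt E\,\|\Gamma^{-1/2}(\tilde\mu-\mu)\|+\|\Gamma^{-1/2}(\tilde\Gamma-\Gamma)\Gamma^{-1/2}\|_F\big).$$

By Eq. (9), this is at most $(dNE)^C(\sqrt\alpha+\exp(-cd))$. Rounding the output cannot increase TV, and a rounded Gaussian can be sampled in polynomial time with exponentially small error. ∎

### B.6 WRAPPING UP THE PROOF OF THEOREM 2

Take $C$ from Proposition 1. Suppose that, for some constant $j$ and infinitely many $d$, a distiller has accuracy above $\frac12+d^CN^2/\sqrt E+d^{-j}$.

Choose an inverse polynomial $\alpha$ with $(dNE)^C\sqrt\alpha+N\alpha=o(d^{-j})$. Let $n=\lfloor\sqrt d\rfloor$, and choose a constant $\nu\ge1$ with $n^{-\nu}\sqrt d\le\alpha/2$. For the modulus $q$ of Assumption 1, we have $n\log_2q\le d$ once $d$ is large.

We build a distinguisher from $N+1$ samples $(r_i,t_i)$.

1. Let $x_i$ be the binary digits of $r_i$, padded with random bits to length $d$.
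2. Draw $s''$ uniformly from $[0,1)^d$. Set $\tilde\varphi_i=t_i+\langle s'',x_i\rangle\bmod1$ and $\tilde y_i=\mathrm{sign}\,\Lambda(\tilde\varphi_i)$.
3. Run the simulator on the first $N$ pairs $(x_i,\tilde\varphi_i)$. If the inputs are not separated, use zeros as its output.
4. Run the distiller on the resulting transcript, with labels $\tilde y_i$ and test input $x_{N+1}$. Accept if it predicts $\tilde y_{N+1}$.

For uniform samples, $\tilde y_{N+1}$ is a fair sign independent of the prediction. So the acceptance probability is $\frac12$.

For LWE samples, $\langle r_i,\lambda\rangle/q=\langle s',x_i\rangle$ modulo $1$. Here $s'$ equals $2^m\lambda_l/q$ at the position of digit $m$ of coordinate $l$, and $0$ on the padding. The vector $s=s'+s''\bmod1$ is uniform, and independent of the uniform inputs $x_i$.

Except with negligible probability, the inputs are separated and every $\tilde\varphi_i$ is within $\alpha/2$ of the true phase. This leaves room for finite-precision arithmetic. Then $\tilde y_i\ne y(x_i)$ only if the phase is within $\alpha$ of $\pm\frac14$, which has probability at most $4\alpha$.

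Apply Proposition 1 conditionally on $s$, the inputs and the $\tilde\varphi_i$. The acceptance probability is at least $\frac12+d^{-j}-o(d^{-j})$. This contradicts Assumption 1. ∎

## C PROOFS FOR SECTION 4

### C.1 PROOF OF COROLLARY 1

We may assume $E\ge N$, as the bound is otherwise trivial. Let $H$ have columns $h_{\mathcal T}(x_i)$, and let $K=H^\top H$. By polar decomposition, $QH$ has the same conditional law as $Q'K^{1/2}$, where $Q'$ has $N$ uniformly random orthonormal columns. The distiller can generate this from the transcript.

On $\mathcal G$, each entry has a polynomially bounded density. So reading $K$ to polynomially many more bits reproduces the rounded entries, except with negligible probability. ∎

### C.2 PROOF OF COROLLARY 2

Write $y=y(x)$ and $y'=y(x')$. On $\mathcal G$, Eq. (2) and Cauchy–Schwarz give

$$\mathbb E_{x,x'}[k_e\,yy']=\sum_b(\mathbb E_x\,h_by)^2\ge\frac{\big(\mathbb E_x[y\,(\Lambda(\varphi(x))+\frac14)]\big)^2}{2\sum_ba_b^2}.$$

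The expectation inside the square averages to $(1-2^{-d})/8$ over $s$. By Jensen's inequality, $\mathbb E[k_{\mathcal T}\,yy'\,\mathbf 1_{\mathcal G}]\ge cd^{-2}$.

Let $\hat k$ have expected loss $\epsilon$. Clip it to $[0,d^6]$, which cannot increase its error on $\mathcal G$. Using one further labelled example $(x',y')$, predict $+1$ at $x$ with probability $\frac12+\hat k(x,x')y'/(2d^6)$. The accuracy is at least

$$\tfrac12+(cd^{-2}-\sqrt\epsilon)/(2d^6)-\mathrm{negl}(d).$$

Theorem 2 with $N+1$ examples forces $\sqrt\epsilon\ge cd^{-2}/2$.

For the second claim, average the first $\min(E,d^{18})$ members. Given $s$, the members are i.i.d. with $\mathbb Ek_e^2=O(d^{12})$. The expected loss is therefore $O(d^{-6})$. ∎

### C.3 PROOF OF THEOREM 3

On $\mathcal G$, each target has the form

$$\frac1E\sum_e\Psi\big(\langle w^{(e)},x\rangle,\langle w^{(e)},x'\rangle,g^{(e)}\big),\qquad|\Psi|\le1.$$

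For the kernel, we clip $d^{-6}k_e$ to obtain this form. Fix a query. Let $m(s)$ be the mean of its value given $s$, and let $m^*(s)$ be the same mean for ideal members.

Hoeffding's inequality puts the value within $\sqrt{d/E}$ of $m(s)$, except with probability $2\exp(-d/2)$. Lemma 1 gives $|m-m^*|\le\sqrt{d/E}$, provided the constant in $E\le\exp(cd)$ is small.

Write $m^*(s)=\mathbb E_{x,x'}[q(x,x')\,G_s(x,x')]$, where $G_s$ is the mean of $\Psi$ over an ideal member. By Lemma 2(i), for a separated pair, $G_s(x,x')$ depends on $s$ only through the two phases. The four phases of a separated quadruple are independent, because of its private coordinates. Expanding the variance over two independent pairs therefore gives

$$\mathrm{Var}_s\,m^*\le\mathbb P(\text{four inputs are not separated})\le4(15/16)^d.$$

By Chebyshev's inequality, $m^*(s)$ is within $\sqrt{d/E}$ of $\mathbb E_sm^*$, except with probability $4E(15/16)^d$.

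Answer each query with $\mathbb E_sm^*$ when this is within tolerance, and truthfully otherwise. Fix the algorithm's random choices, and consider the run that receives only the answers $\mathbb E_sm^*$. Its queries and final predictor do not depend on $s$ or the teacher, so its accuracy is at most $\frac12+2^{-d}$. For small enough $c$, a union bound over its queries shows that the true run coincides with it, except with probability $\frac12\exp(-cd)$. ∎

### C.4 PROOF OF THEOREM 4

Draw $w$ as before, together with one standard Gaussian $g$. Let $S(t)=\min\{1,2^d\sigma(\Lambda(t))\}$. On $[-d^2,d^2]$, both $S(t)$ and $t+d^2$ are nonnegative and piecewise linear, with $O(d^2)$ pieces. So a first hidden layer of $O(d^2)$ ReLUs, followed by a second layer of two ReLUs, computes

$$h(x)=\Big(|1+\tau g|^{1/2}\big(\langle w,x\rangle+d^2\big),\ S(\langle w,x\rangle)\Big),\qquad f(x)=h_2(x)-\tfrac12,$$

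whenever $|\langle w,x\rangle|\le d^2$. This member has test error $\exp(-\Omega(d))$.

Except with exponentially small probability, all members satisfy this range condition on the whole cube, all $1+\tau g$ are positive, and $S(\langle w,x_i\rangle)=(1+y_i)/2$ for all $i$. Put $\tilde x=(x,1)$ and $\tilde w=(w,d^2)$. Then $f_{\mathcal T}(x_i)=y_i/2$, and

$$k_{\mathcal T}(x_i,x_j)=\tilde x_i^\top M\tilde x_j+\tfrac14(1+y_i)(1+y_j),\qquad M=\frac1E\sum_e(1+\tau g^{(e)})\,\tilde w^{(e)}\tilde w^{(e)\top}.$$

**One member.** The distiller computes $(\tilde x_i^\top M\tilde x_i)^{1/2}$, which is a fixed positive multiple of $\langle w,x_i\rangle+d^2$. It recovers $w$ to exponentially small error by regression, as in Theorem 1(c).

**The ensemble.** Make the members ideal. Apply Lemma 4 with $a=1$, taking for $V$ the column of all monomials of degree at most two in $w$. The resulting sum determines $M$.

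Near $u=0$, Eq. (6) equals $\psi(u)$. So $w$ has the same moments as $w^0+U$, and $\mu,\Gamma$ do not depend on $s$.

The polynomials $1$, $w_l$, $w_lw_m$ for $l<m$, and $w_l^2-\mathbb Ew_l^2$ are orthogonal. Their norms are at least $c$, as one sees by conditioning on $w^0$ in $w^0+U$. Converting coefficients from this basis to monomials increases their norm by at most $d^C$. Hence $\Sigma\succeq d^{-C}I$ and $\beta\le d^C$.

Using Lemma 4 for $s$ and for $0$, the law of $M$ is within TV distance $d^C/\sqrt E+\mathrm{negl}(d)$ of its law when $s=0$. The latter can be sampled directly. So the transcript can be simulated from the labelled inputs alone, with this error for every polynomial $N$. The reduction of App. B.6, with this simulator in step 3, completes the proof. ∎
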